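# Minimax Estimation of a Sum of Absolute Powers of Normal Means

Claude

*Autonomous unpublished manuscript*

**Abstract**

We observe a $d$-dimensional normal vector whose mean lies in a known solid set, and we estimate $\sum\lambda_j|x_j|^p$ with $0<p<2$. We give one expression that determines the root minimax risk within a factor $(\log\log d)^{\max(1,p)}$ on every solid set that is stable under independent multipliers with polynomial tails. All unions of coordinate subspaces are of this kind. For $p\le1$ the factor cannot be improved. If the set is also $p$-convex, a simpler expression determines the risk within a constant factor.

*AMS subject classification.* Primary 62C20. Secondary 62G05.

*Key words and phrases.* Gaussian sequence model; hardest subproblems; minimax risk; nonsmooth functionals; structured sparsity.

## 1 Introduction

Suppose that we observe
$$Y_j=x_j+\sigma Z_j,\qquad Z_j\sim_{\text{i.i.d.}}N(0,1),\quad j=1,\dots,d,$$
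where $x$ belongs to a known nonempty Borel set $\Sigma$. We assume that $\Sigma$ is *solid*: if $x\in\Sigma$ and $|y_j|\le|x_j|$ for all $j$, then $y\in\Sigma$. The quantity of interest is
$$T(x)=\sum_{j=1}^d\lambda_j|x_j|^p,\qquad 0<p<2,$$
with known weights $\lambda_j>0$. Its minimax risk is
$$R=R(\Sigma,\sigma)=\inf_{\hat T}\sup_{x\in\Sigma}E_x\big(\hat T-T(x)\big)^2 .$$
Rescaling shows that, for $t\ge1$,
$$\max\{R(t\Sigma,\sigma),\,R(\Sigma,t\sigma)\}\le R(t\Sigma,t\sigma)=t^{2p}R(\Sigma,\sigma).\tag{1.1}$$

One-dimensional subproblems bound $\sqrt R$ from below by a multiple of
$$\omega=\sup\{|T(x)-T(y)|:x,y\in\Sigma,\ \|x-y\|_2\le\sigma\}.$$
For linear functionals, such a bound has the right order on every convex set (Donoho and Liu (1991)). Fan and Gijbels (1992) applied the method to quadratic functionals on general sets. For the nonsmooth functional $T$ the bound can be much too small. We ask what has to be added to it when the shape of $\Sigma$ is not specified.

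Let $X$ be a random vector taking finitely many values, let $X'$ be an independent copy, and put
$$H(X)=\log E\prod_j\cosh(X_jX_j'/\sigma^2).$$
If the coordinates of $X$ receive independent random signs, then $e^{H(X)}-1$ is the $\chi^2$ distance from the law of $X+\sigma Z$ to pure noise. Define
$$N(a,K)=\sup\{ET(X):X\in\Sigma,\ \|X\|_\infty\le a\sigma,\ H(X)\le K\},$$
$$\Omega=\sup_{0<a\le\infty}N\big(a,e^{1/a^2}\big).\tag{1.2}$$
The term $a=\infty$ is the classical bound from signal detection; see Ingster and Suslina (2003). The other terms admit priors of small amplitude $a\sigma$ whose $\chi^2$ distance is doubly exponential in $1/a^2$.

Our lower bounds use the following condition.

**(M)** There are $\alpha,M\ge1$ such that $P\{(\xi_jx_j)_j\in M\Sigma\}\ge0.9$ for every $x\in\Sigma$, where the $\xi_j$ are i.i.d. with $P(\xi_j>t)=t^{-\alpha}$ for $t\ge1$.

Every union of coordinate subspaces satisfies (M) with $M=1$, whatever the family of permitted supports. By Markov's inequality with $\alpha=\max(1,2r)$, so does every body $\{\sum a_j|x_j|^r\le1\}$ with $0<r<\infty$, with $M$ depending only on $r$. For fixed $\alpha$ and $M$ the condition is preserved under unions.

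In Section 2 we prove that, under (M), $\omega+\Omega$ determines $\sqrt R$ within a factor $(\log\log d)^{\max(1,p)}$. For $p$-convex sets satisfying (M) we obtain the exact order. Section 3 treats submatrix sparsity. It also shows that the factor is needed when $p\le1$, and that (M) cannot be omitted.

Nonsmooth functionals have been studied on several particular parameter sets. See Lepski, Nemirovski and Spokoiny (1999) and Han, Jiao and Mukherjee (2020) for smoothness classes, and Cai and Low (2011) for the cube and the whole space. The closest work is that of Collier, Comminges and Tsybakov (2020) on $s$-sparse vectors; see also Collier and Comminges (2019). For $p\le1$ and unit weights, they found that $\sqrt R$ has order $\sigma^ps\log^{p/2}(1+d/s^2)$ if $s\le2\sqrt d$, and $\sigma^ps\log^{-p/2}(s^2/d)$ otherwise. As this shows, the difficulty of the problem lies in the logarithmic factors. Polyanskiy and Wu (2019) give a duality theory for additive functionals under additive constraints. Testing on general orthosymmetric sets is studied by Jia and Polyanskiy (2025).

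From the work on nonsmooth functionals we take the idea of estimating a smooth approximation of $|x|^p$ without bias, and the dual idea of matching moments. The lower bounds there use priors with independent coordinates, whereas a general $\Sigma$ calls for dependent priors and for a data-driven choice of the approximation. The new ingredients are a comparison argument for dependent priors (Lemma 4) and a screening rule built from the $\chi^2$ bound (Lemma 2). The use of a Euclidean norm to control the screening resembles the noiseless container method of Balogh and Samotij (2020).

## 2 Main results

Put $L=\log\log(d+15)$. The letters $c$ and $C$ denote positive constants that depend only on $p$ and, in lower bounds, on $\alpha$ and $M$. In particular they do not depend on $d$, $\sigma$ or the weights.

**Theorem 1.** *Let $0<p<2$ and let $\Sigma$ be solid. Then*
$$\sqrt R\le C\big(\omega+L^{\max(1,p)}\,\Omega\big).$$
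*If $\Sigma$ satisfies (M), then also*
$$\sqrt R\ge c\,(\omega+\Omega).$$

Call $\Sigma$ *$p$-convex* if $\{(|x_j|^p)_j:x\in\Sigma\}$ is convex. When $p\le1$, every convex solid set is $p$-convex. For such sets the random vector in (1.2) can be replaced by a fixed one, in the spirit of the hardest hyperrectangles of Donoho, Liu and MacGibbon (1990). Let
$$\Gamma=\sup\Big\{T(x):x\in\Sigma,\ \|x\|_\infty\le\sigma,\ \sum_je^{-\sigma^2/x_j^2}\le1\Big\}.$$

**Theorem 2.** *Let $0<p<2$ and let $\Sigma$ be solid and $p$-convex. Then $\sqrt R\le C(\omega+\Gamma)$. If $\Sigma$ satisfies (M), then also $\sqrt R\ge c(\omega+\Gamma)$.*

The proofs use four lemmas, which are stated and proved afterwards. By homogeneity we take $\sigma=1$ in the definitions of $R,\omega,\Omega$ and $\Gamma$. We exclude the trivial case $\Sigma=\{0\}$.

**Proof of Theorem 1.** We begin with two elementary facts. First, $H(X)$ is nondecreasing in each $|X_j|$. For $t\ge1$ we have $\cosh(z/t^2)\le(\cosh z)^{1/t^2}$, so Jensen's inequality gives $H(X/t)\le H(X)/t^2$. Hence
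$$N(ta,t^2K)\le t^pN(a,K).\tag{2.1}$$
Second, for every $x\in\Sigma$,
$$\sum_{j:|x_j|\ge1}\lambda_j^2\big(1+|x_j|^{2p-2}\big)\le C\omega^2.\tag{2.2}$$
To see this, let $V^2=\sum_{|x_j|\ge1}\lambda_j^2|x_j|^{2p-2}$, and decrease each of these $|x_j|$ by $\lambda_j|x_j|^{p-1}/(2V)$. This moves $x$ by a distance $1/2$ and decreases $T$ by at least $cV$. Thus $V\le C\omega$. The same argument applied to $(\min(|x_j|,1))_j$ bounds the other term.

*Lower bound.* Le Cam's two-point inequality gives $\sqrt R\ge c\omega$.

Let $X\in\Sigma$ satisfy $H(X)\le1$, and give its coordinates independent random signs. The likelihood ratio of $X+Z$ to $Z$ has second moment at most $e$. If $\hat T$ has maximal risk $R'$, the Cauchy–Schwarz inequality yields
$$ET(X)\le E\hat T(X+Z)+\sqrt{R'}\le\big(eE_0\hat T^2\big)^{1/2}+\sqrt{R'}\le3\sqrt{R'}.$$
So $N(\infty,1)\le3\sqrt R$. By (2.1), this covers all terms of (1.2) in which $a$ exceeds a fixed small constant.

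Now let $a$ be below that constant, and let $X$ be admissible for $N(a,K)$, where $K=e^{1/a^2}$. Put $t=ET(X)/2$ and suppose $t>0$. There is a $u\ge1$ with $P\{T(X)\ge ut\}\ge1/(2u^2)$, since otherwise $ET(X)\le3t/2$. Condition on this event. Then multiply each value of $X$ by the factor, at most $u^{-1/p}$, that makes $T$ equal to $t$, and take absolute values of the coordinates. The resulting vector $\tilde X$ lies in $\Sigma\cap[0,a]^d$, and
$$H(\tilde X)\le u^{-2/p}\big(K+\log(4u^4)\big)\le K+3.$$
Let $C_1$ be the constant of Lemma 4 and let $C_2=\max(C_1,7)$. For small $a$ we have $K+3\le\exp(C_2^2/(40a^2))$. So Lemma 4(i) applies to $\tilde X/C_2$, with amplitude $a/C_2$, and gives $t\le C\sqrt R$. Therefore $\Omega\le C\sqrt R$.

*Upper bound.* Assume that $\omega$ and $\Omega$ are finite. Fix a sufficiently small absolute constant $\varepsilon\le1/4$. By (1.1) and sufficiency, we may suppose that we observe four independent vectors $Y^{(1)},\dots,Y^{(4)}$ with law $N(x,\varepsilon^2I)$. For a set $A$ of indices, write $\lambda(A)=\sum_{j\in A}\lambda_j$.

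Let $b_0$ and $b_1$ be the smallest powers of 2 with $b_0^2\ge L/\varepsilon^2$ and $b_1^2\ge e^L/\varepsilon^2$. The powers of 2 in $[1/b_1,1/b_0]$ are called *small levels*, and those in $[b_0,b_1]$ *large levels*. There are at most $CL$ levels.

For $x\in\Sigma$, the nonrandom vector $(\min(|x_j|,1/b_1))_j$ has $H\le d\le e^{b_1^2}$. Consequently
$$\sum_j\lambda_j\min(|x_j|,1/b_1)^p\le\Omega,\qquad\sum_j\lambda_j\min(|x_j|,1)^p\le\ell_1:=b_1^p\Omega.\tag{2.3}$$
By the choice of $b_0$ and $b_1$,
$$\ell_1^2\le Ce^{b_0^2/2}\Omega^2.\tag{2.4}$$

For each level $a$ we construct a set $S_a$ from $Y^{(1)}$ and $Y^{(2)}$ by means of Lemma 2. We use the family $\mathcal F_a=\{A:a1_A\in\Sigma\}$ and indicators $B_j=1\{|Y_j|>\theta\}$. The probability $P_x(B_j=1)$ is even in $x_j$, increases with $|x_j|$, and has second derivative bounded by $\varepsilon^{-2}$. Hence it exceeds its value $q$ at zero by at most $C\min(x_j^2,1)$. By (2.3), we can take $\ell=C\ell_1$ in the lemma. The other parameters are chosen as follows.

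- For a small level, let $\theta$ be the median of $\varepsilon|Z_1|$, so that $q=1/2$. Take $t=2a^2$ and $K=4e^{1/a^2}$. Since $a\le\varepsilon$, the inequality $|x_j|\ge a$ implies $P_x(B_j=1)-q\ge c'a^2/\varepsilon^2\ge12a^2$, where $c'$ is absolute.
- For a large level $a<b_1$, take $\theta=a/2$, $t=1/12$ and $K=4$. Then $ce^{-a^2/(4\varepsilon^2)}\le q\le2e^{-a^2/(8\varepsilon^2)}$, and $|x_j|\ge a$ implies $P_x(B_j=0)\le q$. Here we use only the indices in $I=\{j:1_{\{j\}}\in\Sigma\}$. They satisfy $\lambda_j\le\ell_1$.
- For $a=b_1$, put $S_a=I$.

In the first two cases, (2.10) holds on $A=\{j:|x_j|\ge a\}\in\mathcal F_a$, and $\cosh(a^2)\le1+t^2/(8q)$. By (2.1), $N(a,kK)\le4k\Omega$ for $k\ge1$. Thus the hypothesis of Lemma 2 holds with $m=4\Omega/a^p$. Put
$$D_a=a^p\lambda\{j\notin S_a:|x_j|\ge a\}.$$
The lemma and (2.4) give
$$ED_a^2\le C\Omega^2,\qquad E\sum_{j\in S_a}\lambda_j^2\le\begin{cases}C\Omega^2e^{-1/(2a^2)},&a\text{ small},\\ C\ell_1^2e^{a^2/(4\varepsilon^2)},&a\text{ large}.\end{cases}\tag{2.5}$$
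These bounds also hold for $a=b_1$, because $D_{b_1}=0$ and $\sum_{j\in I}\lambda_j^2\le d\ell_1^2$.

Let $J$ be the set of $j$ such that $j\in S_a$ and $|Y_j^{(3)}|>2a$ for some large level $a$. Define a resolution $\rho_j$ for each coordinate:

- if $j\in S_a$ for some small level $a$, then $\rho_j$ is the least such level;
- otherwise $\rho_j=1$ if $j\in J$, and $\rho_j=\infty$ if $j\notin J$.

With the functions $g_\rho$ of Lemma 1 and $g_\infty=0$, the estimator is
$$\hat T=\sum_j\lambda_j\,g_{\rho_j}\big(Y_j^{(4)}\big).\tag{2.6}$$

Condition on the first three samples. By Lemma 1 and (2.2), the conditional variance is at most
$$C\Big(\omega^2+\sum_{a\text{ small}}e^{1/(4a^2)}\sum_{j\in S_a}\lambda_j^2+\sum_{j\in J,\ |x_j|<1}\lambda_j^2\Big).$$
If $|x_j|<1$ and $a$ is large, then $P(|Y_j^{(3)}|>2a)\le2e^{-a^2/(2\varepsilon^2)}$. By (2.4) and (2.5), the expected conditional variance is therefore at most $C(\omega^2+\Omega^2)$.

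The absolute conditional bias is at most $C\sum_j\lambda_jv_j^p$, where $v_j=\min(|x_j|,\rho_j)$. We divide the indices into four groups.

1. Those with $v_j\le2/b_1$ contribute at most $C\Omega$, by (2.3).
2. If $2/b_1<v_j\le2/b_0$, there is a small level with $a<v_j\le2a$. Then $|x_j|\ge a$ and $j\notin S_a$. The contribution is at most $C\sum_aD_a$.
3. If $2/b_0<v_j<4b_0$, then $|x_j|\ge1/b_0$ and $j\notin S_{1/b_0}$. The contribution is at most $Cb_0^{2p}D_{1/b_0}$.
4. If $v_j\ge4b_0$, then $v_j=|x_j|$ and $j\in I\setminus J$. Let $a$ be the largest level with $4a\le|x_j|$. Either $|Y_j^{(3)}|\le|x_j|/2$, or $j\notin S_a$. In the second case $a<b_1$, and so $|x_j|<8a$.

The fourth group thus contributes at most $C\sum_aD_a+CD^*$, where
$$D^*=\sum_{j:|x_j|\ge4b_0}\lambda_j|x_j|^p\,1\{|Y_j^{(3)}|\le|x_j|/2\}.$$
Minkowski's inequality, (2.3) and (2.4) give
$$\big(ED^{*2}\big)^{1/2}\le\sum_{j:|x_j|\ge4b_0}\lambda_j|x_j|^pe^{-x_j^2/(16\varepsilon^2)}\le Ce^{-b_0^2}\ell_1\le C\Omega.$$
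Since $b_0^2\le CL$, the conditional bias has root mean square at most $C(L+L^p)\Omega$. This proves the upper bound. □

**Proof of Theorem 2.** Let $x$ be admissible for $\Gamma$. For a sufficiently small constant $a$,
$$\sum_je^{-1/(10a^2x_j^2)}\le e^{1-1/(10a^2)}\sum_je^{-1/x_j^2}\le1/200.$$
Lemma 4(ii), applied to $(a|x_j|)_j$, gives $T(x)\le C\sqrt R$. Together with $\sqrt R\ge c\omega$, this is the lower bound.

For the upper bound, suppose that $\Delta=\omega+\Gamma$ is finite. Let $\mathcal U$ be the closure of $\{(|x_j|^p)_j:x\in\Sigma\}$. Put $\psi(u)=\exp(-u^{-2/p})$ for $0\le u\le u_0=2^{-p/2}$, and continue $\psi$ along its tangent line beyond $u_0$. Then $\psi$ is convex and continuously differentiable, with $\psi(0)=\psi'(0)=0$. Write $\Psi(u)=\sum_j\psi(u_j)$.

Let $u=(|x_j|^p)_j$ with $x\in\Sigma$ and $\Psi(u)\le1$. The coordinates with $u_j\le u_0$ contribute at most $\Gamma$ to $\sum\lambda_ju_j$. There are at most $e^2$ other coordinates, and each has $u_j\le C$ and $\lambda_ju_0\le\omega$. For general $u$, apply this to $u/(1+\Psi(u))$. We obtain a constant $C_3$ such that
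$$\sum_j\lambda_ju_j\le C_3\Delta\big(1+\Psi(u)\big),\qquad u\in\mathcal U.\tag{2.7}$$

By (2.7), the function $\sum\lambda_ju_j-2C_3\Delta\Psi(u)$ has a maximizer $u^*$ on $\mathcal U$. Its maximum is nonnegative, so
$$\Psi(u^*)\le1,\qquad\sum_j\lambda_ju_j^*\le2C_3\Delta.$$
Since $\mathcal U$ is convex,
$$\sum_j\big(\lambda_j-2C_3\Delta\psi'(u_j^*)\big)(u_j-u_j^*)\le0,\qquad u\in\mathcal U.$$
Let $S=\{j:\lambda_j\le4C_3\Delta\psi'(u_j^*)\}$. Taking $u$ supported outside $S$ gives
$$\sum_{j\notin S}\lambda_j|x_j|^p\le4C_3\Delta,\qquad x\in\Sigma.\tag{2.8}$$

Use the estimator (2.6) with the nonrandom resolutions $\rho_j=\min(u_j^*,u_0)^{1/p}$ on $S$, and $\rho_j=\infty$ elsewhere. By Lemma 1 and (2.8), its absolute bias is at most $C\Delta$. For $j\in S$,
$$\lambda_j^2e^{1/(4\rho_j^2)}\le C\Delta^2\psi'(u_j^*)^2e^{1/(4\rho_j^2)}\le C\Delta^2\psi(u_j^*).$$
Hence, by (2.2), its variance is at most $C\Delta^2$. □

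We turn to the lemmas. The first concerns a single coordinate.

**Lemma 1.** *Let $0<\varepsilon\le1/4$ and $0<\rho\le1$. There is a function $g_\rho$ such that, for every real $x$ and $Y\sim N(x,\varepsilon^2)$,*
$$\big|Eg_\rho(Y)-|x|^p\big|\le C\min(|x|,\rho)^p,\qquad\operatorname{Var}g_\rho(Y)\le C\big(e^{1/(4\rho^2)}+|x|^{2p-2}1_{\{|x|\ge1\}}\big).$$

**Proof.** Let $f(x)=|x|^p$. Take an even function $k$ with integral one whose Fourier transform $\hat k$ is smooth and supported in $[-1,1]$. Put $\eta=\varepsilon/\rho$, and let $k_\eta$ have Fourier transform $\hat k(s)e^{\eta^2s^2/2}$. Four integrations by parts show that
$$|k_\eta(u)|+|k_\eta'(u)|\le Ce^{\eta^2}(1+|u|)^{-4}.$$
Define
$$f_\rho(x)=\int f(x-\rho u)k(u)\,du,\qquad g_\rho(y)=\int f(y-\rho u)k_\eta(u)\,du-f_\rho(0).$$
Then $Eg_\rho(Y)=f_\rho(x)-f_\rho(0)$.

For $p\le1$, $f$ is Hölder continuous of order $p$. Since $k'$ and $k_\eta'$ integrate to zero, it follows that
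$$|f_\rho-f|\le C\rho^p,\qquad|f_\rho'|\le C\rho^{p-1},\qquad|g_\rho'|\le C\rho^{p-1}e^{\eta^2}.$$
For $p>1$, $f'$ is Hölder continuous of order $p-1$. Since $k$ is even, it follows that
$$|f_\rho-f|\le C\rho^p,\qquad f_\rho'(0)=0,\qquad|f_\rho''|\le C\rho^{p-2},\qquad|g_\rho'-f'|\le C\rho^{p-1}e^{\eta^2}.$$
In both cases, the bound on $f_\rho-f$ controls the bias for $|x|\ge\rho$, and the bounds on the derivatives of $f_\rho$ control it for $|x|<\rho$. The variance bound follows from the Gaussian Poincaré inequality $\operatorname{Var}g_\rho(Y)\le\varepsilon^2Eg_\rho'(Y)^2$, because $2\eta^2\le1/(8\rho^2)$. □

The next lemma turns a $\chi^2$ bound into a small set that contains most of the signal.

**Lemma 2.** *Let $\mathcal F$ be a family of subsets of $\{1,\dots,d\}$ that is closed under taking subsets. Let $0<q\le1/2$, $K\ge4$ and $t,m,\ell>0$. Assume that either $q=1/2$, or $K\lambda_j\le10\ell$ for all $j$. Assume also that, for every integer $k\ge1$ and all i.i.d. random sets $A,A'\in\mathcal F$,*
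$$E\big(1+t^2/(8q)\big)^{|A\cap A'|}\le e^{kK}\quad\Longrightarrow\quad E\lambda(A)\le km.\tag{2.9}$$
*Then there is a rule that computes a set $S$ from two independent copies of a binary vector $B$ and has the following property. Suppose the $B_j$ are independent, with $P(B_j=1)=q+\tau_j$, $\tau_j\ge0$ and $\sum\lambda_j\tau_j\le\ell$. Let $A\in\mathcal F$ satisfy*
$$\tau_j\kappa_j\ge3t\quad(j\in A),\qquad\text{where}\quad\kappa_j=\frac{\sqrt q}{P(B_j=0)+\sqrt q}.\tag{2.10}$$
*Then*
$$E\lambda(A\setminus S)^2\le Cm^2,\qquad E\sum_{j\in S}\lambda_j^2\le\frac{C\ell^2}{qK}.$$

**Proof.** *Step 1: a dual form of (2.9).* For functions of subsets $F$, use the inner product
$$\langle u,v\rangle=\sum_Fu(F)v(F)(8q)^{|F|}.$$
The functions $e_A(F)=(t/(8q))^{|F|}1\{F\subset A\}$ satisfy $\langle e_A,e_{A'}\rangle=(1+t^2/(8q))^{|A\cap A'|}$.

Let $v_k$ be the point of least norm in the convex hull of $\{e_A:A\in\mathcal F,\ \lambda(A)>km\}$. By (2.9), $\|v_k\|^2>e^{kK}$. Hence $g_k=v_k/\|v_k\|$ is nonnegative, and $\langle g_k,e_A\rangle\ge\|v_k\|>e^{kK/2}$ for all these $A$. Put $g_k=0$ if there is no such $A$.

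Let $g_0$ be strictly positive, with $\|g_0\|=1$ and $g_0(\emptyset)\ge1/2$. Set
$$g=\sum_{k\ge0}2^{-k-1}g_k,\qquad G(A)=\langle g,e_A\rangle=\sum_{F\subset A}g(F)t^{|F|}.$$
Then $g>0$ and $\|g\|\le1$. For $A\in\mathcal F$,
$$G(A)\ge1/4,\qquad\text{and}\qquad G(A)\ge2^{-k-1}e^{kK/2}\ \text{ if }\lambda(A)>km.\tag{2.11}$$

*Step 2: a multiplier.* For $r\ge0$, put $z=qr/((1-q)(1+r))$ and
$$U(r,1)=1+r,\qquad U(r,0)=\max\{(1+z)^{-1},\sqrt q\,r\}.$$
Let $t_j=t\,1\{j\in A\}$. We claim that
$$EU(r,B_j)^2\le1+7qr^2+\tau_j(4r+r^2),\qquad EU(r,B_j)^{-1}\le(1+t_jr)^{-1}.\tag{2.12}$$

We have $1-2z\le U(r,0)^2\le1-2z+3z^2+qr^2$ and $r-r^2\le r/(1+r)\le r$. Therefore
$$q(1+r)^2+(1-q)U(r,0)^2\le1+7qr^2,\qquad(1+r)^2-U(r,0)^2\le4r+r^2.$$
This proves the first claim.

The two terms in the maximum defining $U(r,0)$ give, respectively,
$$EU(r,B_j)^{-1}\le1-\frac{\tau_jr}{1+r},\qquad EU(r,B_j)^{-1}\le\frac1r+\frac{P(B_j=0)}{\sqrt q\,r}=\frac1{\kappa_jr}.$$
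If $\kappa_jr<2$, then $1+r\le3/\kappa_j$, and the first bound is at most $1-t_jr$. If $\kappa_jr\ge2$, the second is at most $(1+\kappa_jr/2)^{-1}$. This proves the second claim.

*Step 3: the rule.* Put $h_j=K\lambda_j/(10\ell)$. Starting from $u_0=g$, we define positive functions $u_j$ on the subsets $F$ of $\{j+1,\dots,d\}$. Write
$$u^0(F)=u_{j-1}(F),\qquad u^1(F)=u_{j-1}(F\cup\{j\}),\qquad s_j=\|u^1\|/\|u_{j-1}\|.$$
If $s_j>h_j$, *select* $j$ and put $r_j(F)=0$. Otherwise put $r_j(F)=u^1(F)/u^0(F)$. In both cases let
$$u_j(F)=u^0(F)\,U\big(r_j(F),B_j\big).$$
Note that $s_j$ and $r_j$ depend only on $B_1,\dots,B_{j-1}$, and that $u_d$ is a single number.

Let $S_1$ be the selected set and $Q_1=q\sum_{j\in S_1}h_j^2$. The second copy of $B$ gives $S_2$ and $Q_2$ in the same way. We take $S=S_1\cup S_2$.

*Step 4: an upper bound for $u_d$.* We have $\|u_{j-1}\|^2=\|u^0\|^2+8q\|u^1\|^2$. If $j$ is not selected, then $s_j\le1$, because either $h_j\le1$, or $q=1/2$ and $s_j\le1/2$. By (2.12) and the Cauchy–Schwarz inequality,
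$$E\big(\|u_j\|^2\mid B_1,\dots,B_{j-1}\big)\le\|u_{j-1}\|^2\big(1-qs_j^2+5\tau_jh_j\big).$$
The last factor is at most $\exp(5\tau_jh_j-qh_j^21\{j\in S_1\})$. Since $\sum\tau_jh_j\le K/10$, iteration gives
$$E\big(u_d^2e^{Q_1}\big)\le e^{K/2}.\tag{2.13}$$

*Step 5: a lower bound for $u_d$.* For a fixed $F\subset A$, put $r_j^F=r_j(F\cap\{j+1,\dots,d\})$ and
$$M_F=\prod_j\frac{1+t_jr_j^F}{U(r_j^F,B_j)},\qquad\pi_F=\frac{\prod_{j\in F}t_jr_j^F}{\prod_j(1+t_jr_j^F)}.$$
By (2.12) and successive conditioning, $EM_F\le1$.

For every value of $B$ we have $\sum_{F\subset A}\pi_F=1$. Indeed, $\pi$ is the law of the set obtained by running through $j=d,d-1,\dots,1$ and including $j$ with probability $t_jr_j^F/(1+t_jr_j^F)$.

If $F\cap S_1=\emptyset$, the recursion of Step 3 telescopes to
$$u_d\prod_{j\in F}r_j^F=g(F)\prod_jU(r_j^F,B_j).$$
If $F\cap S_1\ne\emptyset$, then $\pi_F=0$. Thus in all cases
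$$g(F)t^{|F|}1\{F\cap S_1=\emptyset\}=u_d\,\pi_FM_F.$$
Take square roots, multiply by $e^{Q_1/4}$, and apply the Cauchy–Schwarz inequality. This yields
$$g(F)t^{|F|}\Big(E\big[1\{F\cap S_1=\emptyset\}e^{Q_1/4}\big]\Big)^2\le E\big(u_d\pi_Fe^{Q_1/2}\big).$$
Now sum over $F\subset A$, and use the independence of the two runs and (2.13):
$$E\big[G(A\setminus S)\,e^{(Q_1+Q_2)/4}\big]\le E\big(u_de^{Q_1/2}\big)\le e^{K/4}.$$

By (2.11) and Markov's inequality, $P\{\lambda(A\setminus S)>km\}\le2^{k+1}e^{-k}$ for $k\ge1$. This gives the first assertion. By (2.11) and Jensen's inequality, $E(Q_1+Q_2)\le K+4\log4\le3K$. This gives the second. □

The last two lemmas serve the lower bounds. Write $V\preceq V'$ if $V$ is stochastically smaller than $V'$. In Lemma 3, $Z$ is an independent standard normal variable.

**Lemma 3.** *Fix $\alpha\ge1$. There are constants $c_0$, $c_1\ne0$ and $C_1\ge1$ and, for all sufficiently small $x>0$, symmetric random variables $W_x,W_x^+,W_x^-$ with the following properties.*

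*(a) $E|W_x^\pm|^p=x^p(c_0\pm c_1+o(1))$ as $x\to0$. Moreover $E|W_x^\pm|^{2p}\le Cx^{2p}$ and $E|W_x^\pm|^\alpha\le(Cx)^\alpha$.*

*(b) For independent $W_x$ and $W'_y$, the latter distributed as $W_y$, we have $E\exp(4W_xW_y')\le\cosh(C_1^2xy)$.*

*(c) The $\chi^2$ distance from the law of $W_x^\pm+Z$ to that of $W_x+Z$ is at most $e^{-1/(10x^2)}$.*

*(d) If $a$ is sufficiently small, $x\le a$ and $\eta=e^{-1/(20a^2)}$, then*
$$|(1-\eta)W_x+Z|\preceq|W_x^\pm+Z|\preceq|(1+\eta)W_x+Z|.$$

**Proof.** Let $\chi\ge0$ be a nonzero smooth even function supported in $\{1\le|s|\le2\}$. Put $w(u)=\int\chi(s)\cos(su)\,ds$, with $\chi$ scaled so that $\int|w|\le1/2$. Then $w$ is an even Schwartz function with integral zero. Set
$$c_0=\int|u|^p|w(u)|\,du,\qquad c_1=\int|u|^pw(u)\,du.$$
Since $|u|^p$ is a positive multiple of $\int(1-\cos su)|s|^{-1-p}ds$, the number $c_1$ is a negative multiple of $\int\chi(s)|s|^{-1-p}ds$. So $c_1\ne0$.

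Let $\varphi$, $\gamma$ and $\gamma_1$ be the centered normal densities with variances $1$, $1/8$ and $9/8$. Define
$$w_x(u)=x^{-1}w(u/x)e^{-4u^2},\qquad\nu_x=w_x-\gamma\int w_x.$$
The convolution of $\cos(su)\gamma(u)$ with $\varphi$ equals $\gamma_1(y)\cos(sy/9)e^{-s^2/18}$. Only frequencies $|s|\ge1/x$ occur in $w_x/\gamma$. Hence
$$\Big|\int w_x\Big|+\sup_y\frac{|\nu_x*\varphi(y)|}{\gamma_1(y)}\le Cx^{-1}e^{-1/(18x^2)}.\tag{2.14}$$

Let $n=\alpha+4$. Give $W_x$ the density $|w_x|+x^n\gamma$, and put the remaining mass at zero. The laws of $W_x^\pm$ are obtained by adding $\pm\nu_x$ to this density. By (2.14), they are probability measures when $x$ is small.

Part (a) follows from a change of variables and dominated convergence. For (b), use symmetry, the inequality
$$\cosh(4uv)\le1+8u^2v^2e^{2u^2+2v^2},$$
and the bound $EW_x^2e^{2W_x^2}\le Cx^2$.

The density of $W_x+Z$ has a component $x^n\gamma_1$. In the density of $W_x^\pm+Z$ this component is replaced by $x^n\gamma_1(1\pm\delta_x)$, and nothing else changes. Here $\int\gamma_1\delta_x=0$, and by (2.14), $|\delta_x|\le\delta:=e^{-1/(19x^2)}$ for small $x$. This proves (c).

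For (d), note that $|\theta u+Z|$ increases stochastically with $\theta\ge0$ for each $u$. So it suffices to compare the components just described. Let $\bar F(y)$ be the mass that $\gamma_1$ gives to $\{|u|>y\}$. Multiplication by $1\pm\delta_x$ changes $\bar F$ by at most $\delta\min(\bar F,1-\bar F)$. It therefore changes $\log(\bar F/(1-\bar F))$ by at most $3\delta$.

On the other hand,
$$-\frac{d}{d\log y}\log\frac{\bar F}{1-\bar F}=\frac{2y\gamma_1(y)}{\bar F(1-\bar F)}\ge c,$$
because the ratio is positive and continuous, tends to 1 at zero, and tends to infinity at infinity. Multiplying $W_x$ by $1\pm\eta$ changes the variance of the normal component to $1+(1\pm\eta)^2/8$. This moves $\log(\bar F/(1-\bar F))$ up or down by at least $c\eta$ at every $y>0$. For small $a$ we have $c\eta\ge3\delta$, and (d) follows. □

**Lemma 4.** *Let $\sigma=1$, and let $\Sigma$ be solid and satisfy (M). Let $a$ be at most a sufficiently small constant, depending only on $p$ and $\alpha$. Let $X$ take finitely many values in $\Sigma\cap[0,a]^d$, with $T(X)=t$ constant. With $C_1$ from Lemma 3, suppose that either*

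*(i) $H(C_1X)\le e^{1/(40a^2)}$, or*

*(ii) $X$ is nonrandom and $\sum_je^{-1/(10X_j^2)}\le1/200$.*

*Then $t\le C\sqrt R$.*

**Proof.** Given $X$, let $W$ and $W^\pm$ have independent coordinates distributed as $W_{X_j}$ and $W_{X_j}^\pm$. These coordinates are zero when $X_j=0$. Let $P_\pm$ be the laws of $W^\pm+Z$, and let $P_\theta$ be the law of $\theta W+Z$. We first show that $P_+$ and $P_-$ are within total variation distance $0.1$. By Pinsker's inequality, it is enough to find a $\theta$ with $\mathrm{KL}(P_\pm\|P_\theta)\le1/200$.

In case (ii) the laws are products, and Lemma 3(c) gives this with $\theta=1$.

In case (i), take $\eta$ as in Lemma 3(d), and put
$$F=\log\frac{dP_{1+\eta}}{dP_0},\qquad F_\pm=\log\frac{dP_\pm}{dP_0},\qquad h(\theta)=EF(\theta W+Z).$$
The functions $F$ and $F_\pm$ are logarithms of Laplace transforms, so they are convex. They are even in each coordinate, and therefore nondecreasing in each $|y_j|$. They are bounded below by a constant and above by $\|y\|_2^2/2$, so all expectations below are finite.

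Apply Lemma 3(d) coordinatewise, conditionally on $X$. It gives $E_\pm F\ge h(1-\eta)$, and also
$$E_\pm F_\pm\le E_{1+\eta}F_\pm\le E_{1+\eta}F=h(1+\eta).$$
The second inequality here is the nonnegativity of $\mathrm{KL}(P_{1+\eta}\|P_\pm)$. Since $h$ is convex and $h(1+\eta)\ge0$,
$$\mathrm{KL}(P_\pm\|P_{1+\eta})\le h(1+\eta)-h(1-\eta)\le\frac{2\eta}{1-\eta}\big(h(2)-h(1+\eta)\big)\le4\eta h(2).$$
With $W'$ an independent copy of $W$, Lemma 3(b) gives
$$h(2)\le\mathrm{KL}(P_2\|P_0)\le\log Ee^{4\langle W,W'\rangle}\le H(C_1X).$$
Thus $\mathrm{KL}(P_\pm\|P_{1+\eta})\le4e^{-1/(40a^2)}\le1/200$.

Next we locate $W^\pm$ and $T(W^\pm)$. By Lemma 3(a) and Markov's inequality, $|W_j^\pm|\preceq CX_j\xi_j$ given $X$. By (M) and solidity, $W^\pm$ lies in $\Sigma'=CM\Sigma$ with probability at least $0.9$.

Given $X$, the mean of $T(W^\pm)$ is within $|c_1|t/4$ of $(c_0\pm c_1)t$. Its variance is at most
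$$C\sum_j\lambda_j^2X_j^{2p}\le Ct\max_j\lambda_jX_j^p\le Ct\omega.$$
Since $\omega\le C\sqrt R$, we may assume that $t/\omega$ exceeds a large constant. Chebyshev's inequality then shows that, with probability at least $0.8$,
$$W^\pm\in\Sigma'\qquad\text{and}\qquad|T(W^\pm)-(c_0\pm c_1)t|\le|c_1|t/2.$$

Let $\hat T$ have maximal risk $R'$ on $\Sigma'$. Test $P_+$ against $P_-$ by comparing $\hat T$ with $c_0t$. Each error probability is at most $0.2+4R'/(c_1t)^2$, while their sum is at least $0.9$. Hence $R'\ge c_1^2t^2/16$, and (1.1) completes the proof. □

**Remark.** For $p\le1$, Lemma 1 uses only the Hölder continuity of $f$ and the normalization $f(0)=0$. So the upper bounds of both theorems hold, with the same right-hand sides, for every functional $\sum f_j(x_j)$ with $|f_j(u)-f_j(v)|\le\lambda_j|u-v|^p$. The rule of Lemma 2 works with functions of all subsets, and we make no claim about its computational cost.

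## 3 Application

In this section we evaluate the bounds for $0<p\le1$. Put $\tau(x)=\min(x^2,|x|)$. We shall use the inequalities
$$\log\cosh(xy)\ge c\,\tau(x)\tau(y),\qquad|x|^p\le\tau(x)^{p/2}+\tau(x)^p.\tag{3.1}$$

Let $\Sigma$ consist of the $n\times n$ matrices whose nonzero entries lie in some $k\times k$ submatrix, and let all weights equal one. The corresponding detection problem is studied by Butucea and Ingster (2013) and Knight and Chhor (2026).

**Corollary 1.** *Let $0<p\le1$ and $2\le k\le n^{1/3}$. Put $z=(\log n)/k$ and $\rho^2=z+\sqrt z+1/\log k$. Then*
$$c\,\sigma^pk^2\rho^p\le\sqrt R\le C\,\sigma^pk^2\rho^p\log\log n.$$

**Proof.** Take $\sigma=1$. Condition (M) holds, and Hölder's inequality gives $\omega\le(2k^2)^{1-p/2}\le Ck^2\rho^p$. By Theorem 1, it suffices to show that $\Omega$ has order $k^2\rho^p$.

A fixed $k\times k$ block with entries $(2\log k)^{-1/2}$ has $H\le k^2$. So $\Omega\ge ck^2(\log k)^{-p/2}$.

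Next take a uniformly chosen submatrix with entries $a$, where $k\log\cosh(a^2)=\frac23\log n$. Then $a^2$ has order $z+\sqrt z$. Two independent copies share $I$ rows and $J$ columns, where $I$ and $J$ are i.i.d. hypergeometric, and $IJ\le k(I+J)/2$. Sampling with replacement does not decrease the expectation of a convex function of $I$ (Hoeffding (1963), Theorem 4). Hence
$$e^H\le\big(En^{I/3}\big)^2\le\big(1+kn^{-2/3}\big)^{2k}\le e^2.$$
By (2.1), $\Omega\ge ck^2a^p$.

Conversely, let $X$ be admissible for $N(a,e^{1/a^2})$. If $e^{1/a^2}>k$, then $ET(X)\le k^2(\log k)^{-p/2}$. Otherwise $H(X)\le k$. Assign a supporting submatrix to each value of $X$; there are at most $n^{2k}$ submatrices. Let $P_i$ be the probability of the $i$th one, and let $\bar\tau_i$ be the conditional mean of $k^{-2}\sum_j\tau(X_j)$ given it. Put $\bar\tau=\sum P_i\bar\tau_i$. By (3.1) and Jensen's inequality,
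$$k\ge H(X)\ge\log\sum_iP_i^2e^{ck^2\bar\tau_i^2}\ge-2k\log n+ck^2\bar\tau^2.$$
Thus $\bar\tau^2\le Cz$, and $ET(X)\le k^2(\bar\tau^{p/2}+\bar\tau^p)\le Ck^2\rho^p$. □

We now show that the factor $L$ in Theorem 1 cannot be reduced. Let $\sigma=1$ and $\Sigma=\mathbb R^d$. Divide the coordinates into blocks of sizes $d_k=\lceil\exp(4^k)\rceil$, $k=1,\dots,n$, and put $\lambda_j=2^{kp}/d_k$ on the $k$th block. Then $n$ has order $L$.

The vector equal to $2^{-k-1}$ on the $k$th block is admissible for $\Gamma$. Theorem 2 therefore gives $\sqrt R\ge cn$. On the other hand, $\omega\le\sum_k2^{kp}d_k^{-p/2}\le C$.

To bound $\Omega$, let $X$ be admissible for $N(a,e^{1/a^2})$. The blocks with $4^k\le2/a^2$ contribute at most $\sum(2^ka)^p\le C$ to $ET(X)$. By (3.1) and Jensen's inequality,
$$\sum_j\big(E\tau(X_j)\big)^2\le Ce^{1/a^2}.$$
Each remaining block has $e^{1/a^2}\le\sqrt{d_k}$, so the average of $E\tau(X_j)$ over it is at most $Cd_k^{-1/4}$. By (3.1), it contributes at most $C2^{kp}d_k^{-p/8}$. Hence
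$$\omega+\Omega\le C,\qquad\text{while}\qquad\sqrt R\ge cL.$$

Finally, (M) cannot be dropped from either lower bound. Take $\Sigma=[-1,1]^d$, with $\sigma=p=1$ and unit weights. Both $\Omega$ and $\Gamma$ are at least $d/\sqrt{\log d}$ for $d\ge3$, whereas Cai and Low (2011) proved that $\sqrt R$ has order $d\log\log d/\log d$. The upper bounds remain valid on solid sets that violate (M), but we have no matching formula for them.

## References

[1] Balogh, J. and Samotij, W. (2020). An efficient container lemma. *Discrete Analysis*, 2020:17.

[2] Butucea, C. and Ingster, Yu.I. (2013). Detection of a sparse submatrix of a high-dimensional noisy matrix. *Bernoulli*, **19**, 2652-2688.

[3] Cai, T.T. and Low, M.G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, **39**, 1012-1041.

[4] Collier, O. and Comminges, L. (2019). Minimax optimal estimators for general additive functional estimation. arXiv:1908.11070.

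[5] Collier, O., Comminges, L. and Tsybakov, A.B. (2020). On estimation of nonsmooth functionals of sparse normal means. *Bernoulli*, **26**, 1989-2020.

[6] Donoho, D.L. and Liu, R.C. (1991). Geometrizing rates of convergence, III. *Ann. Statist.*, **19**, 668-701.

[7] Donoho, D.L., Liu, R.C. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.*, **18**, 1416-1437.

[8] Fan, J. and Gijbels, I. (1992). Minimax estimation of a bounded squared mean. *Statist. Probab. Lett.*, **13**, 383-390.

[9] Han, Y., Jiao, J. and Mukherjee, R. (2020). On estimation of $L_r$-norms in Gaussian white noise models. *Probab. Theory Related Fields*, **177**, 1243-1294.

[10] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, **58**, 13-30.

[11] Ingster, Yu.I. and Suslina, I.A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

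[12] Jia, Z. and Polyanskiy, Y. (2025). Testing and estimation in orthosymmetric Gaussian sequence model. arXiv:2507.16734.

[13] Knight, P. and Chhor, J. (2026). Minimax optimal submatrix detection: sharp non-asymptotic rates. arXiv:2605.09569.

[14] Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, **113**, 221-253.

[15] Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
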